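# A two-radius curvature step-size for Gauss-Newton: polynomial smoothed complexity in fixed dimension with one extra equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classical convergence theory of line search Gauss-Newton algorithms assumes that the Jacobian stays uniformly injective. We study whether the choice of step-size can replace this assumption, and we introduce for this purpose a two-radius version of the curvature step-sizes of Al Khoury and Chavent. Let $F:\mathbb R^n\to\mathbb R^q$ be a $\mathcal C^3$ residual with a compact sublevel set, where $q\ge n+1$. We construct a random perturbation of $F$, of arbitrarily small $\mathcal C^2$ size $\eta$, which leaves the objective function unchanged. On the perturbed residual, from any given starting point of the sublevel set, the unregularized Gauss-Newton direction with the new step-size drives the gradient to zero almost surely. For fixed $n$ and $q$, it reaches precision $\varepsilon$ with probability at least $1-\theta$ in a number of iterations polynomial in $1/\eta$, $1/\theta$ and $1/\varepsilon$. The step-size is essential: for $q=n+1$, exact and accurate Wolfe line searches fail on an open set of problems and starting points. The extra equation is also essential: for $q=n$, all monotone step-sizes fail on such a set. Finally, the polynomial bound holds for a general class of safeguarded line searches when $q\ge n+3$, and this threshold is sharp for $n\ge3$.

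**Key Words:** Nonlinear least-squares, Gauss-Newton, Curvature step-sizes, Singular Jacobian, False convergence, Smoothed complexity.

## Nomenclature

| | |
|---|---|
| $F$, $J$ | residual and its Jacobian |
| $f=\frac12\Vert F\Vert^2$, $r=\Vert F\Vert$ | objective function and norm of the residual |
| $m=q-n$ | number of extra equations |
| $k$ | subscript for the $k$-th iteration |
| $y$, $\alpha$, $s=\alpha y$ | direction, step-size and displacement |
| $\sigma_{(1)}\ge\dots\ge\sigma_{(n)}$ | singular values |
| $\sigma_k=\sigma_{(n)}(J_k)$ | smallest singular value at iteration $k$ |
| $\nu=\Vert Jy\Vert$ | linearized displacement |
| $\mu=\nu/\Vert y\Vert$ | stretching of the direction $y$ by $J$ |
| $\rho$ | radius of curvature, or of projected curvature |
| MCS, MPCS | Maximum Curvature Step, Maximum Projected Curvature Step |

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^q$, with $n\ge2$. We minimize $f=\frac12\|F\|^2$, starting from a point $x_0$ of a compact sublevel set $K$ of $f$. A line search Gauss-Newton algorithm computes

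$$y_k=-J_k^+F_k,\qquad x_{k+1}=x_k+\alpha_ky_k,\tag{1}$$

where $J_k^+$ is the pseudo-inverse. The step-size is accepted under the Armijo condition

$$f(x_k+\alpha_ky_k)\le f_k+\omega\alpha_k\langle\nabla f_k,y_k\rangle,\qquad 0<\omega<1.\tag{2}$$

If a stationary point is reached, the sequence stays there. The algorithm is called convergent if $\nabla f_k\to0$. The classical result is the following ([6], Theorem 10.1).

**Theorem 1.1** *Let $F$ be of class $\mathcal C^2$, and let the step-sizes satisfy the Armijo and Wolfe conditions. If $\sigma_{(n)}(J)$ is bounded away from zero near $K$, then the algorithm is convergent.*

Al Khoury and Chavent [1], following [2], deduce the step-size from the curvature of the path $\alpha\mapsto F(x_k+\alpha y_k)$. Their aim is to treat the step-size separately from the direction. They test the idea on Powell's example with one added equation. For the Gauss-Newton direction, however, their convergence theorem still assumes uniform injectivity.

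This hypothesis cannot simply be dropped. Powell [3] found a square system on which the iterates converge to a non-stationary point where $J$ is singular. Byrd, Marazzi and Nocedal [4] analyzed this false convergence, and Mascarenhas [5] built a divergent example. Kratzer [8] showed that some step-size controls converge rapidly to singular points. For $q\ge2n$, a generic map is an immersion by Whitney's theorem [7], and Theorem 1.1 applies. For $n\le q<2n$, singular points can survive every small perturbation. The usual remedy is to change the direction, as the Levenberg-Marquardt algorithm does.

Here we keep the direction (1) and act on the step-size. We prove that, for $q\ge n+1$ and after a small random rotation of the residual, a curvature step-size gives with probability at least $1-\theta$

$$\sigma_k\ \ge\ \min\{c\eta\theta,\|\nabla f_k\|\}^B\quad\text{for all }k.\tag{3}$$

In this estimate, $\eta$ is the $\mathcal C^2$ size of the perturbation, $c>0$ is a constant, and $B$ depends only on $n$ and $q$. Singular points may remain, but the iterates avoid the non-stationary ones. A polynomial bound on the number of iterations follows (Theorem 3.2). Section 4 shows that exact line search does not have this property for $q=n+1$, and that no monotone step-size has it for $q=n$.

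Measuring complexity after a random perturbation is the smoothed analysis of Spielman and Teng [9]. See [10] for a recent treatment of descent methods, Gauss-Newton among them. We borrow three other ideas:

- the first moment count used for fractal percolation [11];
- the proof of inverse Hölder estimates by random perturbation [12];
- the alternation of short and long steps along a ravine, as in [13].

Throughout, $c$ and $C$ are positive constants which may change from line to line. They depend only on $F$, $K$, $n$, $q$ and the parameters of the step-size rule.

## 2 Curvature steps

### 2.1 Moving with two radii of curvature

The vector $-J_ky_k$ is the projection of $F_k$ on the range of $J_k$. Hence, at a non-stationary iterate,

$$\langle\nabla f_k,y_k\rangle=-\nu_k^2,\qquad c\|\nabla f_k\|\le\nu_k\le r_k\le C,\qquad\sigma_k\le\mu_k\le C.\tag{4}$$

For the direction (1), the step-size associated in [1] with a radius $R>0$ is

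$$\alpha_k(R)=\frac R{\nu_k}\arctan\frac{\nu_k}{R+\sqrt{r_k^2-\nu_k^2}}.\tag{5}$$

Let $\rho_k\in\,]0,\infty]$ be the radius of curvature (for MCS) or of projected curvature (for MPCS) of the path at $\alpha=0$. The curvature is at most $\|F''(x_k)(y_k,y_k)\|/\nu_k^2$, and projection does not increase it. So in both cases

$$\rho_k\ge c\mu_k^2\ge c\sigma_k^2.\tag{6}$$

The first bound concerns the direction $y_k$, while the second holds for all directions. Our step-size switches between these two radii, each multiplied by a vanishing security factor.

**Definition 2.1** *Fix $\kappa_0,\kappa_1,\kappa_2>0$, $0<\tau<1$ and $p=64n$. Iteration $k$ is called long if $\mu_k^p\ge\kappa_2\sigma_k$, and short otherwise. Put $\bar\mu_k=\mu_k$ for a long iteration, $\bar\mu_k=\sigma_k$ for a short one, and*

$$R_k=\min\{\kappa_0\rho_k,\ \kappa_1\bar\mu_k^3\}.$$

*The two-radius step-size is $\alpha_k=\alpha_k(\tau^iR_k)$, where $i\ge0$ is the first integer for which (2) holds.*

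When the minimum equals $\kappa_0\rho_k$, this is the step-size of [1].

**Proposition 2.2** *The two-radius step-size is well defined, and*

$$c\bar\mu_k^3\le\alpha_k\le C\bar\mu_k^3/r_k.\tag{7}$$

*Proof.* The sine of the angle in (5) lies between $\nu_k/(R+r_k)$ and $\nu_k/r_k$. Therefore

$$R/(R+r_k)\le\alpha_k(R)\le\pi R/(2r_k).$$

By (4) and (6), $c\bar\mu_k^3\le R_k\le C\bar\mu_k^3$. This gives the upper bound, and also the lower bound when $i=0$.

By Taylor's formula, (2) holds for every $\alpha\le c\mu_k^2$. Since $\alpha_k(\tau R)\ge\tau\alpha_k(R)$, backtracking stops, and it leaves $\alpha_k\ge c\tau\mu_k^2\ge c\bar\mu_k^3$ when $i>0$. ∎

### 2.2 Admissible line searches

**Definition 2.3** *A step-size rule is admissible if the following facts hold.*

1. *For a given objective $f$, the step-size $\alpha_k$ is a Borel function of $x_0,\dots,x_k$ and of the values of $F,F',F''$ at these points. The dependence on $f$ is arbitrary.*
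2. *Condition (2) holds, together with*
$$\alpha_k\ge c\sigma_k^3,\qquad\alpha_kr_k\le C\mu_k^2.\tag{8}$$
*The constants are uniform over the residuals which have objective $f$ and lie within $\mathcal C^2$ distance $1$ of $F$.*

The two-radius rule is admissible by (7). The usual rules become admissible once a ceiling is imposed, with any fixed $\kappa>0$. This is the case for backtracking from $\min\{1,\kappa\mu_k^2\}$, and for MCS and MPCS started from the radius $\min\{\kappa_0\rho_k,\kappa\mu_k^2\}$. The verification is that of Proposition 2.2.

## 3 The two-radius algorithm: description and convergence

**Algorithm 3.1** *Starting from $x_0$, and while $\nabla f_k\ne0$:*

1. *Compute $y_k$ by (1), then $\nu_k$, $\mu_k$, $\sigma_k$ and $\rho_k$.*
2. *Compute $\alpha_k$ by Definition 2.1.*
3. *Put $x_{k+1}=x_k+\alpha_ky_k$ and increase $k$.*

**Theorem 3.2** *Let $q\ge n+1$, let $F$ be of class $\mathcal C^3$, let $K$ be a compact sublevel set of $f$, and let $0<\eta\le1$. There is a random $\mathcal C^2$ map $\tilde F$, whose law depends only on $F$, $K$ and $\eta$, such that*

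$$\|\tilde F(x)\|=\|F(x)\|\ \text{ for all }x,\qquad\|\tilde F-F\|_{\mathcal C^2}\le\eta,$$

*and with the following property. Fix $x_0\in K$, and apply to $\tilde F$ either*

- *(i) Algorithm 3.1, or*
- *(ii) if $q\ge n+3$, the iteration (1) with any fixed admissible rule.*

*Then $\nabla f_k\to0$ almost surely. More precisely, there is $B=B(n,q)$ such that, for each $0<\theta<1$, the estimate (3) holds with probability at least $1-\theta$. On this event, for every $\varepsilon>0$,*

$$\#\{k:\|\nabla f_k\|\ge\varepsilon\}\le C\varepsilon^{-2}\min\{c\eta\theta,\varepsilon\}^{-3B}.\tag{9}$$

No rank condition is imposed on $F$. In particular, the theorem applies to a square system completed by the equation $0=0$.

The proof compares two dimensions. Matrices of corank $\ell$ have codimension $\ell(m+\ell)$. We show that the iterates can approach a point of corank $\ell$ only along a subspace of smaller dimension. The perturbation is drawn independently at each scale, and the algorithm discovers each scale only when it is too close to change course.

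### 3.1 A random rotation of the residual

We fix the exponents

$$a=\frac1{20n},\qquad\gamma=\frac1{100n^2},\qquad\beta=\frac\gamma{4nq}.$$

The scales and amplitudes are $\delta_{i+1}=\delta_i^{1+\gamma}$ and $\eta_i=\delta_i^\beta$, starting from $\delta_1=(c\eta)^{1/\beta}$ with $c$ small. Both sequences then decrease by a factor at least $2$ at each step.

Let $\mathcal L_i$ be the set of points of $\delta_i\mathbb Z^n$ within distance $2$ of $K$. Lattices of different scales are regarded as disjoint. To each $z\in\mathcal L_i$ we attach $Z_z=(\xi_z,\Xi_z)$, where $\xi_z$ and $\Xi_z$ are uniform in the unit balls of $\mathbb R^q$ and $\mathbb R^{q\times n}$. All these variables are independent.

Let $\chi$ be smooth, supported in $]-1,1[^n$ and equal to $1$ on $[-\frac34,\frac34]^n$. Write $u\wedge v=uv^t-vu^t$. Put $F^0=F$. Given $F^{i-1}$, with Jacobian $J^{i-1}$, define for $z\in\mathcal L_i$

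$$F_z=F^{i-1}(z),\qquad J_z=J^{i-1}(z),\qquad\Pi_z=(I+\delta_i^{-1/2}J_zJ_z^t)^{-1},$$

and then

$$\Omega_i(x)=\eta_i\delta_i^2\sum_{z\in\mathcal L_i}\chi\Big(\frac{x-z}{\delta_i}\Big)\Big[\Pi_z\Big(\xi_z+\Xi_z\frac{x-z}{\delta_i}\Big)\Big]\wedge F_z,\qquad F^i=e^{\Omega_i}F^{i-1}.\tag{10}$$

Since $\Omega_i$ is skew-symmetric, $\|F^i(x)\|=\|F(x)\|$. The matrix $\Pi_z$ approximates the projector on the normal space. It satisfies

$$c\delta_i^{1/2}I\le\Pi_z\le I,\qquad\|\Pi_zJ_z\|\le\tfrac12\delta_i^{1/4}.\tag{11}$$

Differentiating and using (11) shows that $\Pi_z$ is a $\delta_i^{-1/4}$-Lipschitz function of $J_z$. We also note that

$$(\Pi_zu\wedge F_z)F_z=\Lambda_zu,\qquad\text{where }\Lambda_z=(\|F_z\|^2I-F_zF_z^t)\Pi_z.$$

Put $G^i=F^i-F^{i-1}$. On a fixed bounded set containing all the supports, Leibniz' formula gives by induction

$$\|D^jG^i\|\le C\eta_i\delta_i^{2-j}\qquad(0\le j\le3).\tag{12}$$

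The induction hypothesis is $\|F^{i-1}-F\|_{\mathcal C^2}\le1$ and $\|D^3F^{i-1}\|\le1/\delta_i$. It is preserved because $\delta_1$ is small. Hence $F^i$ converges in $\mathcal C^2$ to a map $\tilde F$, with Jacobian $\tilde J$, and

$$\|\tilde F-F\|_{\mathcal C^2}\le\eta,\qquad\|\tilde F-F^{i-1}\|_{\mathcal C^1}\le C\delta_i.\tag{13}$$

From now on, the iterates and the quantities $F_k$, $J_k$ are those of $\tilde F$. For $z\in\mathcal L_i$, let $Q_z=\{x:|x-z|_\infty\le3\delta_i\}$, and let $X_z$ be the first iterate in $Q_z$, if there is one.

**Lemma 3.3** *Changing $Z_z$ modifies $\tilde F$ only on $\{|x-z|_\infty\le2\delta_i\}$. If $Q_z\subset Q_{z'}$, it changes neither the existence nor the value of $X_{z'}$.*

*Proof.* The map $F^i$ changes only within distance $\delta_i$ of $z$ in the maximum norm. Each later stage $j$ enlarges this distance by at most $\delta_j$. The objective does not change. By the first condition of Definition 2.3, the two runs therefore coincide up to and including their first iterate in $Q_{z'}$. ∎

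### 3.2 The image of a path is not too short

**Proposition 3.4** *Let $0<\varrho_0\le c\delta_1$. With probability at least $1-C\varrho_0$, the following holds. If $\Gamma$ is a connected set within distance $1$ of $K$, with diameter $\varrho\le\varrho_0$, on which $\|\nabla f\|\ge\varrho^{1/10}$, then*

$$\operatorname{diam}\tilde F(\Gamma)\ge\varrho^{8n^2}.\tag{14}$$

*Proof.* Fix a scale $\delta=\delta_i\le\varrho_0$ and put $\varsigma=\delta^{7n^2}$. Let $\mathcal G$ be the set of points of $\varsigma\mathbb Z^n$ within distance $3/2$ of $K$ at which $\|\nabla f\|\ge\frac12\delta^{1/10}$.

*One point.* Take $x\in\mathcal G$ and a nearest point $z\in\mathcal L_i$. Then $\|F_z\|\ge c\delta^{1/10}$. Replace $\xi_z$ by another value $\xi_z+u$. By (10), $F^i(x)$ changes by $\eta_i\delta^2(\Lambda_zu+O(\delta\|u\|))$.

Let $E_j$ be the $\mathcal C^1$ norm of the change in $F^j$, so that $E_i\le C\eta_i\delta\|u\|$. For $j>i$, the Lipschitz property of $\Pi$ shows that $G^j$ changes by at most $C\delta_j^{7/4}E_{j-1}$ in $\mathcal C^0$, and by at most $C\delta_j^{3/4}E_{j-1}$ in $\mathcal C^1$. Thus $E_j\le CE_i$ for all $j$, and $\tilde F(x)$ changes by

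$$\eta_i\delta^2\big(\Lambda_zu+O(\delta^{3/4}\|u\|)\big).$$

On the hyperplane $\{u:\Pi_zu\perp F_z\}$, (11) gives $\|\Lambda_zu\|\ge c\delta^{7/10}\|u\|$. The change in $\tilde F(x)$ is then at least $\delta^3\|u\|$. We integrate over the parallel hyperplanes. Given all the variables except $\xi_z$, the probability that $\tilde F(x)$ lies in a prescribed ball of radius $C\varsigma$ is at most

$$C(\varsigma/\delta^3)^{q-1}\le C(\varsigma/\delta^3)^n.$$

*Several points.* Call $(x^0,\dots,x^{n+1})\in\mathcal G^{n+2}$ a collision if these points are more than $3\delta$ apart in the maximum norm and $\|\tilde F(x^j)-\tilde F(x^0)\|\le C\varsigma$ for all $j$. A collision satisfies the deterministic condition $|f(x^j)-f(x^0)|\le C\varsigma$.

Given $x^0$, at most $C\delta^{-1/5}\varsigma^{1-n}$ points of $\mathcal G$ meet this condition. To see it, cover $\mathcal G$ by cubes of side $c\delta^{1/10}$. On each cube, one partial derivative of $f$ exceeds $c\delta^{1/10}$ in absolute value. Each grid line in that direction therefore contains at most $C\delta^{-1/10}$ such points of the cube.

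Condition on all the variables except the $\xi_z$ attached to $x^1,\dots,x^{n+1}$. By Lemma 3.3, $\tilde F(x^0)$ is then fixed and the other $n+1$ values are independent. The expected number of collisions is thus at most

$$C\varsigma^{-n}\big(\delta^{-1/5}\varsigma^{1-n}\big)^{n+1}(\varsigma/\delta^3)^{n(n+1)}=C\varsigma\,\delta^{-(3n+1/5)(n+1)}\le C\delta.$$

With probability at least $1-C\varrho_0$, there is no collision at any scale $\delta_i\le\varrho_0$.

*Connected sets.* Given $\Gamma$ with $\varrho>0$, take the first $i$ such that $5\sqrt n(n+2)\delta_i\le\varrho$. Then $\delta_i\ge c\varrho^{1+\gamma}$, so $\varsigma\ge\varrho^{8n^2}$. Being connected, $\Gamma$ contains $n+2$ points which are at least $4\delta_i$ apart in the maximum norm. If (14) failed, rounding them to the grid would give a collision. ∎

### 3.3 Approach of a singular point

Let $b\in\,]0,\frac12]$ be a small exponent, and let $t>0$ be small. We write $X\lesssim Y$ for $X\le Ct^{-C'b}Y$, where $C'$ depends on $n$ and $q$ but not on $b$. Finitely many such factors occur below, and each is compared with a fixed power of $t$. We choose $b=b(n,q)$ small enough, and then $t\le c$, so that all of them are absorbed.

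**Definition 3.5** *Let $1\le\ell\le n-1$. An iterate $\bar x=x_k$ is $(t,\ell)$-singular if*

$$\|\nabla f(\bar x)\|\ge t^b,\qquad\sigma_{(n-\ell)}(J_k)\ge t^b,\qquad\sigma_{(n-\ell+1)}(J_k)\le t.$$

*It is approached along a linear subspace $W$ if every $j\le k$ with $\|x_j-\bar x\|\le t^a$ satisfies*

$$\operatorname{dist}(x_j-\bar x,W)\le(t+\|x_j-\bar x\|)^{1+\gamma}.\tag{15}$$

**Proposition 3.6** *Assume the conclusion of Proposition 3.4 with $\varrho_0\ge t^{a/(10n^2)}$. Let $\bar x=x_k$ be $(t,\ell)$-singular. Then $\bar x$ is approached along a subspace $W$ such that:*

1. *$\dim W\le1+\ell+\ell(\ell+1)/2$, for any admissible rule;*
2. *$\dim W=1+\ell$, for Algorithm 3.1;*
3. *$\dim W=1$, for Algorithm 3.1, if $\ell=1$ and if $\sigma_h\ge ct$ for every $h<k$ with $\|\nabla f_h\|\ge\frac12\|\nabla f_k\|$.*

*Proof.* Fix $j$ as in Definition 3.5. Put $d=t+\|x_j-\bar x\|\le2t^a$ and $D=d^{1/(9n^2)}$. The index $h$ runs over $j\le h<k$. On the ball of radius $2D$ around $\bar x$, we have $\|\nabla f\|\ge\frac12\|\nabla f_k\|\ge(2D)^{1/10}$.

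*Localization.* We claim that the polygonal line from $x_j$ to $\bar x$ stays within distance $D$ of $\bar x$, and that

$$\sum_h(\alpha_h+\|s_h\|^2)\lesssim d.\tag{16}$$

Since $r_h\ge r_k\ge ct^b$, conditions (2) and (8) give

$$\|s_h\|^2=\alpha_h^2\nu_h^2/\mu_h^2\lesssim f_h-f_{h+1}.$$

Moreover $f_j-f_k\le Cd$, so every step is shorter than $D$. If $\|x_h-\bar x\|\le2D$, then (2) and (4) also give $\alpha_h\lesssim f_h-f_{h+1}$. In that case the image of the segment $[x_h,x_{h+1}]$ has diameter at most $C(\alpha_h+\|s_h\|^2)\lesssim f_h-f_{h+1}$.

Follow the line backwards from $\bar x$, and suppose that it reaches distance $D$. The arc described up to that point has diameter between $D$ and $2D$, and its image has diameter $\lesssim d$. By (14), the latter diameter is at least $d^{8/9}$. This contradiction proves the claim.

*An almost conserved part of the residual.* Let $\bar J$ be the singular value decomposition of $J_k$ truncated to rank $n-\ell$. Then $\|J_k-\bar J\|\le t$ and $\|\bar J^+\|\le t^{-b}$. Let $N=\ker\bar J$. Let $P$ be the orthogonal projector on $\operatorname{range}(\bar J)\cap F_k^\perp$. As $\|\bar J^tF_k\|\ge t^b-Ct>0$, the rank of $P$ is $n-\ell-1$.

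The vector $e_h=F_h+J_hy_h$ is bounded and satisfies $J_h^te_h=0$. Hence $\|\bar J^te_h\|\le CD$, and $\|Pe_h\|\lesssim D$. Since $PF_k=0$, we obtain

$$\|PJ_hy_h\|\lesssim D.\tag{17}$$

Next, for $\|x-\bar x\|\le D$,

$$\|P(\tilde F''(x)-\tilde F''(\bar x))\|\lesssim D^{1/8}.\tag{18}$$

Indeed, by (12), $F$ and the terms $G^i$ with $\delta_i\ge\sqrt D$ contribute at most $C\sqrt D$. Let now $\delta_i<\sqrt D$ and $\|s\|=1$. By (10), up to an error $O(\eta_i\delta_i)$, the vector $(G^i)''(x)(s,s)$ is a sum of at most $2^n$ terms $\Pi_zu+u'F_z$. Here $\|u\|,|u'|\le C\eta_i$ and $\|z-\bar x\|\le C\sqrt D$. By (11) and (13),

$$\|PF_z\|\le C\sqrt D,\qquad\|P\Pi_z\|\le t^{-b}\|\Pi_z\bar J\|\lesssim\delta_i^{1/4}+\sqrt D.$$

Summing over $i$ gives (18).

*Case 1.* Let $s_h^N$ be the projection of $s_h$ on $N$. Then $\|s_h-s_h^N\|\le t^{-b}\|\bar Js_h\|\lesssim\alpha_h+D\|s_h\|$. Taylor's formula, with (17) and (18), gives

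$$\big\|P(F_{h+1}-F_h)-\tfrac12P\tilde F''(\bar x)(s_h^N,s_h^N)\big\|\lesssim D^{1/8}(\alpha_h+\|s_h\|^2).\tag{19}$$

Let $S$ be the span of $P\tilde F''(\bar x)(N,N)$, and let $W=(P\bar J)^{-1}(S)$. The dimension of $W$ is at most $1+\ell+\ell(\ell+1)/2$, and $W$ does not depend on $j$.

Sum (19), and use (16) and $P(F_j-F_k)=P\bar J(x_j-\bar x)+O(d^2)$. The map $P\bar J$ has a right inverse of norm at most $t^{-b}$ on the range of $P$. Therefore

$$\operatorname{dist}(x_j-\bar x,W)\lesssim d^{1+1/(72n^2)}.$$

This implies (15), since $\gamma<1/(72n^2)$.

*Case 2.* By (7), $\alpha_h\lesssim\mu_h^3$. Hence $\|s_h\|^2\lesssim\alpha_h^{4/3}$ and $\sum\|s_h\|^2\lesssim d^{4/3}$. The quadratic terms in (19) now enter the error, and we may take $W=\ker P\bar J$.

*Case 3.* A long iteration $h$ would give $\alpha_h\ge c\mu_h^3\ge ct^{3/p}$. This contradicts (16), because $3/p<a$. So all these iterations are short:

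$$\mu_h\le C\sigma_h^{1/p},\qquad\alpha_h\lesssim\sigma_h^3,\qquad0<\sigma_h\le t+C\|x_h-\bar x\|\le CD.$$

On the ball of radius $D$ around $\bar x$, the smallest eigenvalue of $\tilde J^t\tilde J$ is separated from the others by at least $ct^{2b}$. It has a unit eigenvector $v(x)$ with Lipschitz constant $\lesssim1$. The same bound holds for $\varphi=\langle\nabla f,v\rangle$. The normal equations give

$$y_h=-\frac{\varphi(x_h)}{\sigma_h^2}\,v(x_h)+w_h,\qquad\|w_h\|\lesssim1.$$

Since $\|y_h\|=\nu_h/\mu_h$, we have $\|w_h\|\lesssim\sigma_h^{1/p}\|y_h\|$. In particular $0<\|y_h\|\le2|\varphi(x_h)|/\sigma_h^2$, and

$$|\varphi(x_{h+1})-\varphi(x_h)|\lesssim\alpha_h\|y_h\|\lesssim\sigma_h|\varphi(x_h)|.$$

Thus $\varphi(x_h)$ keeps its sign. With one choice of sign for all $h$,

$$\big\|s_h/\|s_h\|\pm v(\bar x)\big\|\lesssim(t+\|x_h-\bar x\|)^{1/p}.$$

All the steps therefore make an angle less than $\pi/3$ with one fixed vector, so the line has length at most $2d$. Using the last estimate again gives $\operatorname{dist}(x_j-\bar x,\mathbb Rv(\bar x))\lesssim d^{1+1/p}$. This implies (15), since $\gamma<1/p$. ∎

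### 3.4 Probability of such an approach

**Proposition 3.7** *Fix $x_0\in K$ and an admissible rule. Let $t_1\le c$ and $t_1^a<\delta_1$. The following event has probability at most $Ct_1^{1/8}$: for some $t\le t_1$ and some $\ell$, a $(t,\ell)$-singular iterate is approached along a subspace $W$ with $\dim W<\ell(m+\ell)$.*

*Proof.* Suppose that the event occurs, at the iterate $\bar x$. Let $i_1$ be the last index with $\delta_{i_1}\ge t$, and put $\Delta=\delta_{i_1}$. Let $i_0$ be the first index with $\delta_{i_0}\le\Delta^{2a}$. Then

$$\Delta^{1+\gamma}<t\le\Delta,\qquad\Delta\le t_1^{1/2},\qquad\Delta^{3a}\le\delta_{i_0}\le\Delta^{2a}.$$

Replace $W$ by a nearest subspace $W'$ of the same dimension in a fixed $\Delta^\gamma$-net. The net has at most $C\Delta^{-\gamma n^2}$ elements.

*Chains.* Let $L=C\Delta^{-C'b}$, with $C$ and $C'$ large enough. A chain is a sequence $z_i\in\mathcal L_i$, $i_0\le i\le i_1$, which satisfies the following conditions for $i_0\le i<i_1$.

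- (a) $|z_{i+1}-z_i|_\infty\le\frac23\delta_i$.
- (b) $X_{z_i}$ exists, and $\operatorname{dist}(z_{i+1}-X_{z_i},W')\le L\delta_{i+1}$.
- (c) $\|\nabla f(z_i)\|\ge1/L$, $\ \sigma_{(n-\ell)}(J_{z_i})\ge1/L$, and $\sigma_{(n-\ell+1)}(J_{z_i})\le L\delta_i$.
- (d) $\|UJ^i(z_{i+1})V\|\le L\delta_{i+1}$.

In (d), $U$ and $V$ are the orthogonal projectors on the complements of the first $n-\ell$ left and right singular vectors of $J_{z_i}$. Their ranks are $m+\ell$ and $\ell$.

The lattice points nearest to $\bar x$ form a chain. Condition (a) is clear, and (c) follows from (13). The iterate $X_{z_i}$ comes no later than $\bar x$, and lies within $C\delta_i\le t^a$ of it. So (15) gives (b).

For (d), the matrix $\bar J$ of rank $n-\ell$ lies within $C\delta_i$ of $J_{z_i}$, and within $C\delta_{i+1}$ of $J^i(z_{i+1})$. Write it in blocks in the singular bases of $J_{z_i}$. Its rank forces $\bar J_{22}=\bar J_{21}\bar J_{11}^{-1}\bar J_{12}$. Hence $\|U\bar JV\|\lesssim\delta_i^2$, and (d) follows.

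*Extending a chain.* Fix $\Delta$, $\ell$ and $W'$. Fix also points $z_{i_0},\dots,z_i=z$ satisfying (a), and condition on all the variables except $Z_z$. By (a), the cubes $Q$ of these points are nested. By Lemma 3.3, conditions (b) and (c) of index $i$, and all conditions of smaller index, are then determined.

Put $\lambda_i=\delta_{i+1}/\delta_i$. The number of points $z'=z_{i+1}$ allowed by (a) and (b) is $\lesssim\lambda_i^{-\dim W}$. Near each of them, the cutoff attached to $z$ equals $1$. So (10) gives

$$UJ^i(z')V=Y+\eta_i\delta_i\,U\Lambda_z\Xi_zV+O(\delta_i^2),$$

where $Y$ does not depend on $Z_z$.

Assume (c). Then $\|\Pi_zU-U\|\le L^2\delta_i^{3/2}$. On the range of $U$, the smallest eigenvalue of $U(\|F_z\|^2I-F_zF_z^t)U$ is at least $\|(I-U)F_z\|^2$. This is at least $c/L^2$, because $\nabla f(z)=J_z^tF_z$. Hence $\Xi\mapsto U\Lambda_z\Xi V$ maps onto a space of dimension $\ell(m+\ell)\le nq$, with a right inverse of norm $\lesssim1$.

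The conditional probability of (d) is therefore $\lesssim(\lambda_i/\eta_i)^{\ell(m+\ell)}$. Since $\dim W<\ell(m+\ell)$, the expected number of extensions is

$$\lesssim\lambda_i\eta_i^{-nq}=\lambda_i^{3/4}.$$

As $\lambda_i\le\Delta^{2a\gamma}$, this number is at most $\lambda_i^{1/2}$.

*Summation.* By induction on $i$, the expected number of chains, summed over $\ell$ and $W'$, is at most

$$C\Delta^{-\gamma n^2}\delta_{i_0}^{-n}(\Delta/\delta_{i_0})^{1/2}\le C\Delta^{\frac12-\gamma n^2-3a(n+\frac12)}\le C\Delta^{1/4}.$$

It remains to sum over the scales $\Delta\le t_1^{1/2}$. ∎

### 3.5 Convergence

*Proof of Theorem 3.2.* Take $\varrho_0=c\theta\delta_1$ and $t_1=\varrho_0^{10n^2/a}$, with $c$ small. With probability at least $1-\theta$, the conclusion of Proposition 3.4 holds and the event of Proposition 3.7 does not occur. We work on this event.

Put $A=b^{-n}$. Suppose that there is a first index $k$ with $\nabla f_k\ne0$ and

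$$\sigma_k\le t_*:=\min\{t_1,\|\nabla f_k\|\}^A.$$

Let $\ell\ge1$ be the first integer with $\sigma_{(n-\ell)}(J_k)\ge t_*^{b^\ell}$. It exists and is at most $n-1$, because $\sigma_{(1)}(J_k)\ge c\|\nabla f_k\|\ge t_*^{b^{n-1}}$. Then $x_k$ is $(t,\ell)$-singular for $t=t_*^{b^{\ell-1}}\le t_1$. We apply Proposition 3.6.

- In case (ii), $\dim W\le1+\ell+\ell(\ell+1)/2<\ell(3+\ell)\le\ell(m+\ell)$.
- In case (i) with $\ell\ge2$, $\dim W=1+\ell<\ell(m+\ell)$.
- In case (i) with $\ell=1$, we have $t=t_*$. Since $k$ is the first such index, $\sigma_h\ge2^{-A}t$ whenever $h<k$ and $\|\nabla f_h\|\ge\frac12\|\nabla f_k\|$. Hence $\dim W=1<m+1$.

In each case the event of Proposition 3.7 occurs, which is a contradiction. So $\sigma_k\ge\min\{t_1,\|\nabla f_k\|\}^A$ for all $k$. Since $\delta_1=(c\eta)^{1/\beta}$, this gives (3).

By (2), (4) and (8), $f_k-f_{k+1}\ge c\sigma_k^3\|\nabla f_k\|^2$. Summing gives (9), and so $\nabla f_k\to0$. Letting $\theta\to0$ gives almost sure convergence. ∎

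The theorem has a consequence in which no random perturbation appears. Let $\mathcal F$ be the complete metric space of proper $\mathcal C^2$ maps $\mathbb R^n\to\mathbb R^q$, with the distance $\min\{1,\|F-G\|_{\mathcal C^2}\}$.

**Corollary 3.8** *Let $q\ge n+1$, and fix $\kappa_0,\kappa_1,\tau$. For every $F$ in a residual subset of $\mathcal F$, the MCS version of Algorithm 3.1 satisfies $\inf_k\|\nabla f_k\|=0$ for almost every $(x_0,\omega,\kappa_2)$.*

*Proof.* Fix a compact box of triples $(x_0,\omega,\kappa_2)$ and $\varepsilon>0$. Let $\mathcal U$ be the set of maps for which the triples with $\inf_k\|\nabla f_k\|\ge\varepsilon$ have measure less than $\varepsilon$. It suffices to show that $\mathcal U$ has a dense interior.

Smooth maps are dense in $\mathcal F$. By Theorem 3.2 and Fubini's theorem, each of them has arbitrarily close neighbors $\tilde F$ with the following property. For almost every triple, $\nabla f_k\to0$, and $\sigma_k>0$ at all non-stationary iterates.

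For given $x_0$, the trial points reachable under all outcomes of the tests form a countable set independent of $(\omega,\kappa_2)$. So, for almost every triple, no test is an equality. The iterates up to the first one with $\|\nabla f_k\|<\varepsilon$ then depend continuously on the map at $\tilde F$. By dominated convergence, $\tilde F$ is interior to $\mathcal U$. ∎

## 4 Examples of false convergence

We now show that both thresholds of Theorem 3.2 are sharp, and that the step-size matters for $q=n+1$.

**Theorem 4.1** *In each case below, there is an open set of pairs $(F,x_0)\in\mathcal F\times\mathbb R^n$, containing a pair with $F$ polynomial, on which the iterates (1) converge to a non-stationary point.*

1. *$q=n$, for any step-sizes $\alpha_k\ge0$ with $f_{k+1}\le f_k$.*
2. *$q=n+1$, for any step-sizes $\alpha_k>0$ with*
$$f_{k+1}\le f_k,\qquad|\langle\nabla f_{k+1},y_k\rangle|\le0.1\,|\langle\nabla f_k,y_k\rangle|.\tag{20}$$
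*This includes exact line search.*
3. *$q=n+2$ and $n\ge3$, for a certain admissible rule which satisfies (20) on these runs.*

The mechanism of the first case is that of [3] and [4]. The notation introduced in the proof is local to it.

*Proof.* Write $x=(x',u)\in\mathbb R^{n-1}\times\mathbb R$, and consider the proper map

$$\hat F(x',u)=\big(w+x'+\tfrac12u^2Q\ ;\ 1+\tfrac12u^2,\ x'_1u,\dots,x'_mu\big).$$

The vectors $w,Q\in\mathbb R^{n-1}$, completed by zeros, and the number $H=1+\langle w,Q\rangle$ are given in Table 1.

Table 1: Data of the examples

| $m$ | $w$ | $Q$ | $H$ |
|---|---|---|---|
| 0 | $(1)$ | $(9)$ | 10 |
| 1 | $(1/\sqrt2)$ | $(0)$ | 1 |
| 2 | $(\frac12,\frac12)$ | $(-1,1)$ | 1 |

Let $F=(F_I;F_{II})$ satisfy $\|F-\hat F\|_{\mathcal C^2}\le\epsilon^2$, and let $\|x\|\le\epsilon$. The symbols $o(\cdot)$ refer to $\epsilon\to0$, uniformly. On this ball $\nabla f=(w,0)+o(1)$, so it contains no stationary point.

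*Coordinates.* We use $\zeta=F_I(x)-w$ and $u$ as coordinates, and write $F_{II}=\Phi(\zeta,u)$. Put $\partial_u\Phi=(\varphi,\psi)\in\mathbb R\times\mathbb R^m$. This vector is a Schur complement in $J(x)$. We have

$$\Phi=(1,0)+o(1),\quad\partial_\zeta\Phi=o(1),\quad d\varphi=du+o(1),\quad d\psi_i=d\zeta_i+o(1).$$

Let $u_0(\zeta)$ solve $\varphi=0$, and put $e(\zeta)=\psi(\zeta,u_0(\zeta))$. Then $de_i=d\zeta_i+o(1)$ and $\psi=e+o(|\varphi|)$. For $m=0$ we put $e=0$.

*One iteration.* Suppose that $\varphi\ne0$ and $\|e\|\le2|\varphi|$. In these coordinates, the normal equations give

$$y_\zeta=-w+o(1),\qquad y_u=-\frac{(1+o(1))\varphi}{\varphi^2+\|e\|^2},\qquad\nu^2=\|w\|^2+\frac{\varphi^2}{\varphi^2+\|e\|^2}+o(1).$$

So the search line tends to the $u$ axis. On this axis, the objective of $\hat F$ exceeds its value at $0$ by $Hu^2/2+(1+\|Q\|^2)u^4/8$. By properness, any step $s$ which does not increase $f$ is therefore $o(1)$. With $\Theta=\alpha/\mu^2$, Taylor's formula gives

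$$f(x+s)-f(x)=-\alpha\nu^2\big(1-\tfrac12\Theta(H+o(1))\big),\qquad\langle\nabla f(x+s),y\rangle=-\nu^2\big(1-\Theta(H+o(1))\big).\tag{21}$$

The increment of $u$ is $\alpha y_u=(1+o(1))\Theta\nu^2/y_u$, so $\alpha$ is of the order of $\Theta\varphi^2$. Marking the next iterate by $+$, we obtain

$$\zeta^+-\zeta=\alpha\big(-w+\tfrac12\Theta\nu^2Q+o(1)\big),\tag{22}$$

$$\varphi^+=\varphi-(1+o(1))\,\Theta\big((1+\|w\|^2)\varphi+\|w\|^2\|e\|^2/\varphi\big).\tag{23}$$

We start from $\|x_0\|<\epsilon^{3/2}$, under further strict inequalities given below. These define a non-empty open set of pairs, which includes pairs with $F=\hat F$.

*Case 1.* Start with $\varphi\ne0$. By (21), $\Theta\le0.2+o(1)$. By (23), $\frac12\le\varphi^+/\varphi\le1$. The increments of $u$ and $\zeta$ are $O(|\varphi^+-\varphi|)$. The whole path thus has length $O(\epsilon^{3/2})$, and it converges inside the ball.

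*Case 2.* Conditions (20) and (21) give $0.9-o(1)\le\Theta\le1.1+o(1)$. Put $T=|\varphi|/\|e\|$, and start with $e_1>0$ and $0.7<T<1.4$. As long as $T$ stays in this interval, $\alpha$ is of the order of $\|e\|^2$. Hence $e^+=e+o(\|e\|)$, and

$$T^+=(1.5\,\Theta-1)T+\Theta/(2T)+o(1).$$

The main term increases with $\Theta$. It maps $[0.7,1.4]$ into $[0.79,0.89]$ for $\Theta=0.9$, and into $[1.19,1.31]$ for $\Theta=1.1$. So $T$ stays in its interval.

By (22), $e_1^+-e_1=-\alpha(1/\sqrt2+o(1))$, and $e_1$ stays positive. Hence $\sum\alpha_k=O(\epsilon^{3/2})$. It follows that the iterates stay in the ball, that $\zeta$ converges, and that $e$ and $\varphi$ tend to zero. So $x_k$ converges.

*Case 3.* Take the first $\alpha>0$ at which the slope $\langle\nabla f(x+\alpha y),y\rangle$ equals $-0.1\nu^2$ if $\psi_2>0$, and $+0.1\nu^2$ otherwise. Thus $\Theta=0.9+o(1)$ or $\Theta=1.1+o(1)$. To obtain a rule admissible everywhere, use this step only when it is defined, satisfies (2) with $\omega=0.1$, and has $\frac12\le\Theta\le2$. Otherwise backtrack from $\min\{1,\mu^2\}$. By (21), this alternative never occurs on our runs.

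Start as in Case 2, with moreover $|e_2|<e_1/100$. The estimates on $T$ are unchanged. Now $\nu^2=\frac12+T^2/(1+T^2)+o(1)$, and (22) becomes

$$e^+-e=\tfrac12\alpha\,(-1-\Theta\nu^2,\ \Theta\nu^2-1)+o(\alpha).$$

So $e_1$ decreases by an amount between $0.8\alpha$ and $1.2\alpha$. We show that $|e_2|<e_1/50$ is preserved. This is clear when $|e_2|<e_1/100$.

Otherwise, $\psi_2$ has the sign of $e_2$ at both the current and the previous iterate, and the same choice is made at both. If $e_2>0$, this gives $T<0.9$ and $\Theta\nu^2\le0.9$. If $e_2<0$, it gives $T>1.1$ and $\Theta\nu^2\ge1.1$. In both cases $|e_2|$ decreases by at least $0.04\alpha$, so $e_1/50-|e_2|$ increases. We conclude as in Case 2. ∎

## Conclusion

Table 2 gathers the results. In it, "converges" has the meaning of Theorem 3.2, and "fails" means false convergence on an open set of problems and starting points.

Table 2: Gauss-Newton direction without an injectivity hypothesis

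| Equations | Two-radius step-size | Other step-sizes |
|---|---|---|
| $q=n$ | fails | every monotone rule fails |
| $q=n+1$ | converges | every rule satisfying (20) fails |
| $q=n+2$ | converges | some admissible rule fails ($n\ge3$) |
| $q\ge n+3$ | converges | every admissible rule converges |

In this sense, a curvature step-size makes the Gauss-Newton direction convergent for every $q\ge n$ for which a monotone step-size can do so.

The results have limits. The perturbation has a specially constructed law, and it is not small in $\mathcal C^3$. The exponent $B$ is very large, and no claim is made about practical speed. The case of smoother perturbations, and that of MCS and MPCS without a ceiling on the radius, are not settled here.
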